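# Restarting adaptive discretization at its limit points for semi-infinite programs with unbounded lower-level variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the lower-level host set of a semi-infinite program (SIP) is unbounded, the lower-bounding procedure of Blankenship and Falk can converge to an infeasible point. We ask what happens if it is restarted at that point. It can fail again, so restarts must be nested, and we determine how deeply. Consider continuous data, a compact upper-level host set in $\mathbb R^n$ and a closed lower-level host set. Suppose that the upper-level host set is definable in an o-minimal structure, and that the norms of the lower-level solutions are bounded by a definable function of the upper-level variables. This function may be discontinuous and unbounded. Then $n$ levels of restarts suffice. All $n$ levels are needed for certain polynomial SIPs on which the subproblem solvers have no choice. Already for $n=2$, convergence without restarts is not semi-decidable. We also give bounds on the depth that do not involve $n$, for one lower-level variable and for inexact least-norm solutions. Finally, we obtain a convergent variant without restarts that solves at most $n$ additional lower-level problems per iteration.

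**Keywords—** semi-infinite programming, unbounded, adaptive discretization, restart, o-minimal

## 1 Introduction

We consider semi-infinite programs

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\,[g(x,y)\le 0] \tag{SIP}$$

with a compact host set $\mathcal X\subset\mathbb R^n$ and a closed, possibly unbounded, host set $\mathcal Y\subseteq\mathbb R^m$. The lower-bounding procedure of [3, 12] solves a discretized problem, finds a most violated constraint at its solution, adds this constraint, and repeats. For continuous data and compact $\mathcal Y$ it converges, also with inexact lower-level solutions [8].

Jungen, Djelassi and Mitsos [9] show that for unbounded $\mathcal Y$ the iterates can converge to an infeasible point. They recover convergence under additional assumptions, for instance that the lower-level solutions stay bounded. To encourage this behavior, they suggest selecting lower-level solutions of least norm. Wang and Guo [14] also exhibit a failure for noncompact $\mathcal Y$ and treat polynomial problems by homogenization. Convergence can also be enforced by adding a dense sequence of points of $\mathcal Y$. The last two remedies change or bypass the lower-level problem.

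The examples in [9] suggest a remedy that does neither. The limit of a failed run violates some constraint. One can therefore solve the lower-level problem at the limit, add the resulting constraint, and continue. If this has to be done infinitely often, the restart points have a limit of their own, at which one restarts again. *Does this process end, and how deeply must the restarts be nested?* We are not aware of earlier work on this question.

Restarts involve infinite runs, so they are not an algorithm. Their depth measures how badly the procedure fails, and its analysis shows where the missing constraints are found. For continuous data, we prove the following.

- Depth $n$ suffices if $\mathcal X$ is definable and the lower-level solutions are bounded by a definable function of $x$ (Theorem 1). For semialgebraic data, this covers the least-norm rule of [9]. Without a restriction on the solver, no finite depth suffices.
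- Depth $n$ is necessary, even for polynomial SIPs on which the run is uniquely determined (Theorem 2).
- For such SIPs with $n=2$, no algorithm recognizes exactly those instances that need no restart (Theorem 3). Hence the search in [9] for verifiable assumptions cannot end in one that is both necessary and sufficient.
- For $\mathcal Y=\mathbb R$ and a polynomial of degree at most $2d$ in $y$ that is bounded above for each $x$, depth $d-1$ suffices, and this is sharp (Proposition 1).
- If least-norm solutions are computed with relative accuracy $\alpha<1$, every level of restarts reduces the bound on the constraint violation by the factor $\alpha$ (Proposition 2).
- Under the assumptions of Theorem 1, restarts can be replaced by projections onto $n$ fixed sets. For feasible semialgebraic problems the lower bounds then converge at a polynomial rate (Theorem 4).

Related ideas occur in other fields. Backman and Huynh [2] continue the Ford–Fulkerson algorithm through limit stages and bound its ordinal running time. Asarin and Maler [1] and Bournez [5] relate nested limits of hybrid systems to the dimension of the state space. The derived sets of Definition 5 are modeled on the oscillation rank of Kechris and Louveau [10]. Theorem 3 follows the established method of simulating machines by low-dimensional maps [11].

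Section 2 defines restarts and proves the upper bound. Section 3 contains the examples and the negative results. Section 4 treats additional assumptions and the variant without restarts. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Norms are Euclidean.

**Definition 1** (*Lower-bounding problem*) For a finite or countable discretization $\mathcal D\subseteq\mathcal Y$, the lower-bounding problem is

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad\forall y\in\mathcal D\,[g(x,y)\le0]. \tag{LBP}$$

**Definition 2** (*Lower-level problem*) For $x\in\mathcal X$, the lower-level problem is

$$g^*(x)=\sup_{y\in\mathcal Y}g(x,y). \tag{LLP}$$

We call $x$ feasible if $g^*(x)\le0$, and infeasible otherwise. To *visit* $x$ means to pass it to the solver for (LLP). If $x$ is feasible, the whole computation stops. Otherwise the solver answers with a point $y\in\mathcal Y$, which is added to $\mathcal D$. Initially $\mathcal D$ is finite, and no point is ever removed from it.

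**Definition 3** (*Restarts*) The routines $P_0,P_1,\dots$ share the set $\mathcal D$.

- $P_0$ solves (LBP). If (LBP) is infeasible, the whole computation stops. Otherwise $P_0$ visits an optimal solution and returns it.
- $P_{j+1}$ calls $P_j$ infinitely often and obtains $x^0,x^1,\dots$. It chooses an accumulation point $\hat x$ of this sequence, visits it, and returns it. We call $\hat x$ a *restart point*.

A routine returns only infeasible points, since a feasible point stops the computation.

**Definition 4** (*Depth*) The *procedure of depth $j$* calls $P_j$ repeatedly. A run *converges* if it stops, or if all accumulation points of the points returned by these calls are feasible.

The procedure of depth $0$ is the usual lower-bounding procedure, and we write $f^k=f(x^k)$ for its lower bounds. If $P_{j+1}$ cannot return, then every run of depth $j$ converges. The visits are well ordered in time. In a run of depth $j$ they are indexed by ordinals below $\omega^{j+1}$, and restart points have limit ordinals as indices.

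### 2.2 Assumptions

**Assumption 1** (*Host sets and functions*) The set $\mathcal X$ is compact and $\mathcal Y$ is closed. The functions $f$ and $g$ are continuous on $\mathcal X$ and $\mathcal X\times\mathcal Y$, and $g^*$ is finite on $\mathcal X$.

**Assumption 2** (*Accuracy*) There is $\alpha\in(0,1]$ such that every answer $y$ at an infeasible point $x$ satisfies $g(x,y)\ge\alpha g^*(x)$.

The answer may depend on the history of the run. As a supremum of continuous functions, $g^*$ is lower semicontinuous.

For the next assumption we fix an o-minimal expansion of the real field [7] and call its sets and functions *definable*. The reader may take this to mean semialgebraic. Descriptions that also use the exponential function are covered by [15].

**Assumption 3** (*Definable bound*) The set $\mathcal X$ is definable. There is a definable function $B:\mathcal X\to[0,\infty)$ such that every answer $y$ at $x$ satisfies $\|y\|\le B(x)$.

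Constant $B$ corresponds to the boundedness requirement in [9, Assumption 12]. We require neither boundedness nor continuity of $B$. If $\mathcal X$, $\mathcal Y$ and $g$ are definable, Assumption 3 holds in each of the following cases.

1. The solver is exact, and (LLP) has a nonempty bounded solution set at every infeasible point. Take the largest norm of a solution for $B(x)$.
2. The solver returns a point of least norm in $\{y\in\mathcal Y:g(x,y)\ge\alpha g^*(x)\}$. For $\alpha=1$ this is the rule (AUX) of [9], and for $\alpha<1$ it is a relaxation of that rule.
3. The answer is any definable function of $x$.

### 2.3 Proof of convergence of the restarted procedure

**Lemma 1** *Under Assumption 1, every visited point is optimal for (LBP) at the time of its visit.*

*Proof* We use induction on the index of the routine. The claim holds for $P_0$ by definition. Let $\hat x$ be an accumulation point of the points $x^k$ returned by $P_j$. Each constraint present at the visit of $\hat x$ is satisfied by all but finitely many $x^k$, and hence by $\hat x$. Each $f(x^k)$ is the optimal value of a relaxation of the current (LBP). Therefore $f(\hat x)$ does not exceed the optimal value of the current (LBP). □

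Thus a run that stops has found an optimal solution of (SIP) or has proved infeasibility. Likewise, feasible accumulation points are optimal.

The next lemma is the classical compactness argument [3, 8] in local form.

**Lemma 2** *Let Assumption 1 hold, let $\alpha\in(0,1]$ and $M>0$, and let $\hat x$ be infeasible. There is $\delta>0$ with the following property. If $p,x\in\mathcal X$ lie within distance $\delta$ of $\hat x$, then $p$ is infeasible, and $g(x,y)>0$ for every $y\in\mathcal Y$ with $\|y\|\le M$ and $g(p,y)\ge\alpha g^*(p)$.*

*Proof* By lower semicontinuity, $g^*(p)\ge g^*(\hat x)/2$ for $p$ near $\hat x$. The function $g$ is uniformly continuous on $\mathcal X\times\{y\in\mathcal Y:\|y\|\le M\}$. For small $\delta$ we therefore have $|g(x,y)-g(p,y)|<\alpha g^*(\hat x)/2$. □

**Lemma 3** *Let Assumptions 1 and 2 hold. Suppose that $P_{j+1}$ returns $\hat x$. Let $x^k\to\hat x$ be a subsequence of the points returned by its calls of $P_j$, with answers $y^k$. Then $g(\hat x,y^k)\le0$ for all $k$, and $\|y^k\|\to\infty$.*

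*Proof* The inequalities follow from Lemma 1. If infinitely many $y^k$ had norm at most $M$, Lemma 2 with $p=x^k$ and $x=\hat x$ would give $g(\hat x,y^k)>0$ for some $k$. □

**Definition 5** (*Derived sets*) Put $\mathcal Z_0=\mathcal X$. Let $\mathcal Z_{j+1}$ be the set of $z\in\mathcal Z_j$ such that $B$ is unbounded on $\mathcal Z_j\cap U$ for every neighborhood $U$ of $z$.

**Lemma 4** *Under Assumptions 1 and 3, the sets $\mathcal Z_j$ are compact and definable, $\mathcal Z_n$ is finite, and $\mathcal Z_{n+1}$ is empty.*

*Proof* Local boundedness is an open condition and is expressed by a first-order formula. This gives compactness and definability.

We use two facts from [7, Chapters 3 and 4]. The domain of a definable function has a finite definable partition such that the function is continuous on each piece. A nonempty definable set $C$ satisfies $\dim(\operatorname{cl}C\setminus C)<\dim C$.

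Let $\mathcal Z_j\neq\emptyset$, and take such a partition $C_1,\dots,C_r$ for $B$ on $\mathcal Z_j$. Suppose that $z\in C_i$ lies in the closure of no other piece. Then $\mathcal Z_j$ coincides with $C_i$ near $z$, so $z\notin\mathcal Z_{j+1}$. Consequently

$$\mathcal Z_{j+1}\subseteq\bigcup_i(\operatorname{cl}C_i\setminus C_i),$$

and $\dim\mathcal Z_{j+1}<\dim\mathcal Z_j$. Since $\dim\mathcal Z_0\le n$ and definable sets of dimension zero are finite, the claim follows. □

**Theorem 1** *Under Assumptions 1 to 3, every point returned by $P_j$ lies in $\mathcal Z_j$. Moreover:*

*(a) If $\mathcal Z_{j+1}$ contains no infeasible point, every run of depth $j$ converges.*

*(b) Every run of depth $n$ stops within $|\mathcal Z_n|+1$ calls of $P_n$, with an optimal solution or a proof of infeasibility.*

*Proof* The first claim is trivial for $j=0$. Assume it for $j$, and let $P_{j+1}$ return $\hat x$. With $x^k$ and $y^k$ as in Lemma 3, we have $x^k\in\mathcal Z_j$ and $B(x^k)\ge\|y^k\|\to\infty$. Since $\mathcal Z_j$ is closed, $\hat x\in\mathcal Z_{j+1}$.

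In case (a), $P_{j+1}$ therefore cannot return.

For (b), every returned point violates the constraint added at its visit, so by Lemma 1 it is never visited again. Hence $P_n$ returns at most $|\mathcal Z_n|$ times. □

For semialgebraic data with rational coefficients, including $B$, quantifier elimination [4] computes the sets $\mathcal Z_j$ and decides the condition in (a).

## 3 Illustrative examples and lower bounds

### 3.1 Illustrative example with one restart

Consider

$$\mathcal X=[0,1],\quad\mathcal Y=\mathbb R,\quad f(x)=-x,\quad g(x,y)=1-(xy-1)^2\left(y^2+\tfrac12\right). \tag{A}$$

For $x>0$, (LLP) has the unique solution $y=1/x$, with value $1$. For $x=0$ it has the unique solution $y=0$, with value $1/2$. So (A) is infeasible, and selecting among exact solutions by their norm has no effect.

The answer at $x>0$ excludes the open interval around $x$ of radius $\rho(x)=x^2/\sqrt{1+x^2/2}<x$. Starting from $\mathcal D=\emptyset$, the iterates are $x^0=1$ and $x^{k+1}=x^k-\rho(x^k)$. They are positive and tend to $0$.

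Here $\mathcal Z_1=\{0\}$. A restart at $0$ adds the constraint $g(x,0)=1/2\le0$, which proves infeasibility. No visit of a positive point, however small, excludes $0$.

### 3.2 Illustrative example with an unrestricted solver

Example (E1) of [9] is the infeasible SIP with $\mathcal X=[0,2]$, $\mathcal Y=\mathbb R^2$, $f(x)=-x$ and $g(x,y)=1-y_1^2(y_2-x)^2$. For any $\delta>0$, the point $(1/\delta,x)$ solves (LLP) at $x$ and excludes $(x-\delta,x+\delta)$.

Fix $j$, and label the ordinals below $\omega^{j+1}$ by distinct integers $i\ge1$. Start from $\mathcal D=\emptyset$, and let the solver use $\delta=2^{-i-1}$ at the visit with label $i$. The excluded intervals have total length at most $1$, so (LBP) never becomes infeasible. Thus no finite depth suffices if Assumption 3 is dropped.

### 3.3 Illustrative example that needs depth $n$

Consider

$$\mathcal X=[0,1]^n,\quad\mathcal Y=\mathbb R,\quad f=0,\quad g(x,y)=1-y^2\prod_{i=1}^n(x_iy-1)^2. \tag{B}$$

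We have $g^*=1$. The solutions of (LLP) are $0$ and the numbers $1/x_i$ with $x_i>0$, so Assumption 3 holds for every exact solver. We construct a run, starting from $\mathcal D=\emptyset$, in which $P_n$ returns. Then the procedure of depth $n-1$ fails.

To the nonempty strings $\nu$ of at most $n$ natural numbers, assign distinct values $a_\nu\in\{2^{-l}:l\ge n\}$. For $\nu=k_1\dots k_i$ put

$$x^\nu=(a_{k_1},a_{k_1k_2},\dots,a_{k_1\dots k_i},0,\dots,0),$$

and let the empty string correspond to the origin. If $\nu$ has length less than $n$, then $x^{\nu k}\to x^\nu$ as $k\to\infty$.

Traverse the tree of strings from left to right, visiting each string after all its extensions. For nonempty $\nu$, answer $y=1/a_\nu$ at $x^\nu$. The resulting constraint is

$$\prod_i|x_i-a_\nu|\ge a_\nu^{\,n+1}.$$

If $\mu$ is visited after $\nu$, then $\nu$ is not a prefix of $\mu$. Every coordinate of $x^\mu$ then differs from $a_\nu$ by at least $a_\nu/2$. Since $a_\nu\le2^{-n}$, the point $x^\mu$ satisfies the constraint.

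As $f=0$, every point in the traversal solves the current (LBP). The traversal is thus a call of $P_n$, in which $P_j$ returns the points with strings of length $n-j$.

### 3.4 Polynomial SIPs with uniquely determined runs

Example (B) relies on ties in both subproblems. We now remove the ties by making the procedure follow a prescribed map. In the rest of this section,

$$\mathcal X=[0,1]^n,\qquad\mathcal X^\circ=\{x\in\mathcal X:x_1<1\},\qquad f(x)=x_1,$$

and (LLP) is solved exactly.

**Lemma 5** *Let $\Phi:\mathcal X^\circ\to\mathcal X^\circ$ be semialgebraic over $\mathbb Q$, with $\Phi_1(u)>u_1$ for all $u$. One can compute a polynomial $g$ with rational coefficients and a set $\mathcal Y=\mathbb R^{m_1}\times[0,\infty)^{m_2}$ with the following properties.*

*(a) We have $g^*(x)=1-x_1$ on $\mathcal X$, so $f^*=1$. At every $u\in\mathcal X^\circ$, (LLP) has a unique solution $y(u)$. Assumptions 1 to 3 hold.*

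*(b) Start from $\mathcal D=\{y(0)\}$ and count the origin as visited. In a run of any depth, every (LBP) solved by $P_0$ has the unique solution $\Phi(u)$, where $u$ is the last visited point.*

*Proof* For $u\in\mathcal X^\circ$ put $\Delta(u)=\Phi_1(u)-u_1$ and

$$v=\Phi(u),\quad\eta=\frac{\min\{\Delta(u),\Delta(v)\}}{2n},\quad h(x)=v_1-x_1+\eta\|x-v\|^2,\quad w=\frac1{h(u)}.$$

The tuples $(u,v,w,\eta)$ obtained in this way form a semialgebraic set $T$. By quantifier elimination, we write $T$ as a disjoint union of finitely many sets

$$T_i=\{q_i=0,\ p_{i1}>0,\dots,p_{ir}>0\},\qquad i=1,2,\dots,$$

with rational polynomials $q_i$ and $p_{il}$. As in [13], we replace the inequalities by equations in new variables, and put

$$Q=\prod_i\Big[(z_0-i)^2+q_i^2+\sum_{l=1}^r(p_{il}z_l^2-1)^2\Big].$$

Let $\mathcal Y$ consist of all $y=(u,v,w,\eta,z)$ with $\eta\ge0$ and $z\ge0$. Then $Q\ge0$, and the zeros of $Q$ in $\mathcal Y$ project bijectively onto $T$. Regarding $h$ as a polynomial in $(x,v,\eta)$, define

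$$g(x,y)=(1-x_1)\Big[1-(wh(x)-1)^2-\frac{\eta}{4n}\|x-u\|^2\|x-v\|^2-Q(y)\Big].$$

*Part (a).* The bracket is at most $1$. Equality requires $Q(y)=0$, and hence $\eta>0$. It then requires $wh(x)=1$ and $x\in\{u,v\}$. Since $h(v)=0$, equality holds exactly when $y$ is the zero of $Q$ with $u=x$. This proves the formula for $g^*$ and uniqueness. For $B$ we take $\|y(u)\|$ on $\mathcal X^\circ$ and $0$ elsewhere.

*The constraint at $u$.* With $v=\Phi(u)$, we claim that for $x\in\mathcal X$

$$g(x,y(u))>0\quad\text{if }u_1\le x_1\le v_1\text{ and }x\ne v, \tag{1}$$

$$g(x,y(u))\le0\quad\text{if }x=v\text{ or }x_1\ge\Phi_1(v). \tag{2}$$

In case (1),

$$\eta\|x-v\|^2\le h(x)\le\tfrac32\Delta(u),\qquad\Delta(u)\le h(u)\le\tfrac32.$$

Hence $0<wh(x)\le3/2$ and $w\ge2/3$, so

$$1-(wh(x)-1)^2=wh(x)\,(2-wh(x))\ge\tfrac13\eta\|x-v\|^2.$$

The remaining nonzero term subtracts at most $\tfrac14\eta\|x-v\|^2$. Since $x_1\le v_1<1$, this proves (1). In case (2), either $h(x)=0$ or $h(x)\le-\Delta(v)+n\eta<0$. The bracket is then nonpositive.

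*Part (b).* Let $u^0=0$, and let $u^\beta$ be the visited points, indexed by ordinals. We prove $u^{\beta+1}=\Phi(u^\beta)$ by transfinite induction. By the induction hypothesis, the first coordinates increase strictly up to index $\beta$. At a limit index, the first coordinate is the supremum of the earlier ones.

Put $v=\Phi(u^\beta)$. The intervals $[u_1^\gamma,\Phi_1(u^\gamma))$ with $\gamma\le\beta$ cover $[0,v_1)$. By (1), the current constraints exclude every $x\neq v$ with $x_1\le v_1$. By (2), the point $v$ satisfies the constraint from $u^\beta$. It also satisfies the constraint from each $u^\gamma$ with $\gamma<\beta$, because

$$v_1\ge\Phi_1(u^{\gamma+1})=\Phi_1(\Phi(u^\gamma)).$$

Hence $v$ is the unique solution of (LBP). □

**Theorem 2** *For all integers $n\ge1$ and $c\ge2$, there is a polynomial SIP as in Lemma 5, with $f^*=1$, on which the run of every depth is uniquely determined and:*

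*(a) the lower bounds of the procedure of depth $n-1$ tend to $1/c$;*

*(b) the procedure of depth $n$ stops in its $c$-th call of $P_n$.*

In particular, the depth in Theorem 1(b) cannot be reduced, and the number of calls has no bound in terms of $n$ alone.

*Proof* Write $x=(t,s_1,\dots,s_{n-1})$. Let $\tau(t)$ be the least multiple of $1/c$ that exceeds $t$. Let $\pi(s)\in(0,1]$ be the product of the nonzero entries of $s$, where the empty product is $1$. Define

$$\Phi_1(t,s)=t+\tfrac12\pi(s)(\tau(t)-t).$$

If $s$ has exactly $j$ leading zeros, $\Phi$ replaces them by ones and, if $j<n-1$, halves $s_{j+1}$. The other entries are unchanged. We apply Lemma 5 to this map. One application of $\Phi$ preserves $\tau(t)$ and multiplies $\tau(t)-t$ by

$$1-\pi(s)/2\ge2^{-\pi(s)}. \tag{3}$$

We prove the following claim for $j=0,\dots,n-1$. Suppose that a call of $P_j$ begins after a visit of $u$, where

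$$\Phi(u)=(t,\underbrace{1,\dots,1}_{j},s_{j+1},\dots,s_{n-1})$$

and $\sigma=s_{j+1}\cdots s_{n-1}>0$. Then the call is uniquely determined and returns

$$(t',\underbrace{0,\dots,0}_{j},s_{j+1},\dots,s_{n-1})\qquad\text{with }t\le t'<\tau(t).$$

Moreover, the values of $\pi$ at the points visited during the call sum to at most $(2^{j+1}-1)\sigma$.

For $j=0$ this is Lemma 5(b). Assume the claim for some $j<n-1$. Consider a call of $P_{j+1}$ that satisfies the hypothesis, with $\sigma=s_{j+2}\cdots s_{n-1}$. By the claim for $j$ and the definition of $\Phi$, its inner call number $k=0,1,\dots$ returns

$$(t^k,\underbrace{0,\dots,0}_{j},2^{-k},s_{j+2},\dots,s_{n-1})\qquad\text{with }t^k<\tau(t).$$

The values of $\pi$ over all inner calls sum to at most $2(2^{j+1}-1)\sigma$. By (3), the increasing sequence $t^k$ has a limit $t'<\tau(t)$. The returned points therefore converge, and their limit is the only possible restart point. It has the required form and contributes $\sigma$ to the sum. This proves the claim.

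Now observe that $\Phi(t,0,\dots,0)=((t+\tau(t))/2,1,\dots,1)$. A call of $P_{n-1}$ that follows the point $(t,0,\dots,0)$ thus returns a point of the same form. The value $\tau(t)$ is preserved, and the distance to it is at least halved. Starting from $(i/c,0,\dots,0)$, the returned points therefore converge to $((i+1)/c,0,\dots,0)$.

The case $i=0$ gives (a). The successive calls of $P_n$ visit $(1/c,0,\dots,0),\dots,(1,0,\dots,0)$ as their restart points, and only the last of these is feasible. This gives (b). □

### 3.5 Undecidability of convergence without restarts

We use the following theorem of Conway [6]. Given positive rationals $r_1,\dots,r_L$ and a positive integer $N$, repeatedly replace $N$ by the first integer among $r_1N,\dots,r_LN$, and stop if there is none. For a suitable list, it is undecidable from which $N$ this iteration stops. The set of $N$ from which it runs forever is then not recursively enumerable.

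**Theorem 3** *There is a computable sequence of polynomial SIPs as in Lemma 5, all with $n=2$, such that the set of indices for which the procedure of depth $0$ converges is not recursively enumerable.*

*Proof* Multiply all of Conway's fractions by one large prime that divides no denominator. This does not affect stopping, so we may assume $r_i\ge3$. Let $p$ be a common multiple of the denominators. Which fraction is applied, if any, depends only on the residue $a\in\{0,\dots,p-1\}$ of the current integer. We denote this fraction by $r(a)$.

Encode a pair $(a,b)$ of nonnegative reals with $a+b>0$ by

$$(t,s)=\Big(\frac{a+b}{1+a+b},\ \frac12+\frac{a}{2(a+b)}\Big).$$

This is a semialgebraic bijection onto $(0,1)\times[\tfrac12,1]$. Given $N$, define $\Phi$ as follows.

1. The origin is mapped to the code of $(N,0)$.
2. If $a\ge p$, the code of $(a,b)$ is mapped to that of $(a-p,\,b+2p)$.
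3. If $a\in\{0,\dots,p-1\}$ and $r(a)$ is defined, the code of $(a,b)$ is mapped to that of $(r(a)(a+b/2),\,0)$.
4. Any other point $(t,s)$ is mapped to $(t+(1-t)s/4,\ s/4)$ if $s>0$, and to $((1+t)/2,\,0)$ if $s=0$.

Rules 2 and 3 increase $a+b$. So every rule increases $t$, and Lemma 5 applies. The iterates of the procedure are $\Phi(0),\Phi^2(0),\dots$.

Rule 2 preserves $a+b/2$ and reduces $a$ to the residue of this integer. Rule 3 then performs one step of Conway's iteration. If that iteration runs forever, then $a+b\to\infty$, so $f^k\to1=f^*$.

If it stops, rule 4 is applied at a point $(t,s)$ with $s>0$. From then on the second coordinate lies in $(0,1/4]$, so only rule 4 applies. Hence

$$\lim_k f^k=1-(1-t)\prod_{l\ge1}(1-4^{-l}s)<f^*.$$

The procedure thus converges exactly when Conway's iteration runs forever from $N$. □

Consequently, every algorithmically verifiable sufficient condition for convergence misses some convergent instances of this class.

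## 4 Additional assumptions

### 4.1 One lower-level variable

For polynomials in a single lower-level variable, the degree bounds the depth. Assumption 3 is not needed.

**Proposition 1** *Let Assumptions 1 and 2 hold, let $\mathcal Y=\mathbb R$, and let $g(x,y)=\sum_{i=0}^{2d}a_i(x)y^i$ with continuous $a_i$ and $d\ge1$. Then every run of depth $d-1$ converges. For $d\ge2$, depth $d-2$ does not suffice in general.*

*Proof* For infeasible $x$, let $e(x)$ be the degree of $g(x,\cdot)$. Since $g^*$ is finite, $e(x)$ is even, and the leading coefficient is negative if $e(x)>0$.

Let $\hat x$, $x^k$ and $y^k$ be as in Lemma 3. We have $g(\hat x,y^k)\le0<g^*(\hat x)$, so $e(\hat x)\ge2$. By continuity of the coefficients, $e(x^k)\ge e(\hat x)$ for large $k$.

Suppose that equality holds infinitely often. Along these indices, the leading coefficients are negative and bounded away from zero, and the other coefficients are bounded. The sets $\{y:g(x^k,y)>0\}$ are then uniformly bounded, which contradicts Lemma 3. Hence $e(x^k)\ge e(\hat x)+2$ for large $k$.

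By induction, a point $x$ returned by $P_j$ with $j\ge1$ satisfies $2\le e(x)\le2d-2j$. So $P_d$ cannot return. Example (B) with $n=d-1$ proves the last assertion. □

### 4.2 Inexact solutions of least norm

**Assumption 4** (*Relaxed least-norm rule*) There is $\alpha\in(0,1)$ such that the answer at an infeasible point $x$ has least norm in $\{y\in\mathcal Y:g(x,y)\ge\alpha g^*(x)\}$.

Under Assumption 1, such a point exists even if the supremum in (LLP) is not attained.

**Proposition 2** *Let Assumptions 1 and 4 hold.*

*(a) If $g^*\le\Gamma$ on $\mathcal X$, every point $x$ returned by $P_j$ satisfies $g^*(x)\le\alpha^j\Gamma$.*

*(b) If $g^*$ is continuous, every run of depth $0$ converges.*

*Proof* Let $\hat x$, $x^k$ and $y^k$ be as in Lemma 3. We claim that

$$g^*(\hat x)\le\alpha\liminf_k g^*(x^k). \tag{4}$$

Otherwise some $y\in\mathcal Y$ satisfies $g(\hat x,y)>\alpha\liminf_k g^*(x^k)$. Then $g(x^k,y)\ge\alpha g^*(x^k)$ for infinitely many $k$. For these $k$ we have $\|y^k\|\le\|y\|$, which contradicts Lemma 3.

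Part (a) follows from (4) by induction. If $g^*$ is continuous, (4) contradicts $g^*(\hat x)>0$, so $P_1$ cannot return. □

The SIPs of Theorems 2 and 3 have the continuous value function $g^*(x)=1-x_1$. With exact lower-level solutions, those of Theorem 2 need $n$ levels of restarts. With the relaxed least-norm rule they need none, however close $\alpha$ is to $1$. Relaxing the equality constraint in the rule (AUX) of [9] can thus decide whether the procedure converges.

### 4.3 Known derived sets

Theorem 1 locates the restart points in the sets $\mathcal Z_j$. If these sets are known, nearby points in them can replace the exact limits.

**Definition 6** (*Projected procedure*) In iteration $k$, call $P_0$ and obtain $x^k$. For every $j\in\{1,\dots,n\}$ with $\mathcal Z_j\ne\emptyset$, choose a point of $\mathcal Z_j$ nearest to $x^k$ and pass it to the solver for (LLP). If this point is infeasible, add the answer to $\mathcal D$.

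This procedure uses finite discretizations only, and it leaves (LLP) unchanged.

**Theorem 4** *Under Assumptions 1 to 3, the projected procedure stops, or all accumulation points of its iterates are optimal. If, in addition, (SIP) is feasible and $\mathcal X,\mathcal Y,f,g,B$ are semialgebraic, there are constants $C,\theta>0$ such that every run satisfies*

$$f^*-f(x^k)\le Ck^{-\theta}\qquad\text{for all iterations }k\ge1.$$

*Proof* Call a radius $\rho\in(0,1]$ *good* for $x\in\mathcal X$ if there is $j\in\{0,\dots,n\}$ with $\mathcal Z_j\neq\emptyset$ such that, for every point $p\in\mathcal Z_j$ nearest to $x$:

- the point $p$ is infeasible;
- every $y\in\mathcal Y$ with $\|y\|\le B(p)$ and $g(p,y)\ge\alpha g^*(p)$ satisfies $g(x',y)>0$ for all $x'\in\mathcal X$ with $\|x'-x\|<\rho$.

If $\rho$ is good for $x^k$, all later iterates have distance at least $\rho$ from $x^k$.

Let $\hat x$ be infeasible. By Lemma 4, there is a largest $j$ with $\hat x\in\mathcal Z_j$. Then $B\le M$ on a neighborhood of $\hat x$ in $\mathcal Z_j$, for some $M>0$. Choose $\delta\le1$ as in Lemma 2, and so small that this neighborhood contains all points of $\mathcal Z_j$ within distance $\delta$ of $\hat x$.

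If $\|x-\hat x\|<\delta/2$, every point $p\in\mathcal Z_j$ nearest to $x$ satisfies $\|p-\hat x\|\le2\|x-\hat x\|<\delta$. By Lemma 2, the radius $\delta/2$ is good for all such $x$. Hence $\hat x$ is not an accumulation point of the iterates. All accumulation points are therefore feasible, and they are optimal because $f(x^k)\le f^*$.

For the rate, consider the compact sets $\mathcal K_\varepsilon=\{x\in\mathcal X:f(x)\le f^*-\varepsilon\}$ with $\varepsilon>0$. They consist of infeasible points. Let $R(\varepsilon)$ be the supremum of the radii that are good for every point of $\mathcal K_\varepsilon$. The preceding argument and compactness give $R(\varepsilon)>0$.

The function $R$ is semialgebraic, since it is defined by a first-order formula. Semialgebraic functions of one variable have at most polynomial growth [4, Section 2.6]. So there are $c,\kappa>0$ with $R(\varepsilon)\ge c\varepsilon^\kappa$ for small $\varepsilon$.

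The iterates in $\mathcal K_\varepsilon$ have mutual distances at least $R(\varepsilon)/2$. Since $\mathcal X$ is bounded, there are $O(\varepsilon^{-n\kappa})$ of them. As $f(x^k)$ is nondecreasing, the claim follows with $\theta=1/(n\kappa)$. □

## 5 Conclusion and outlook

For a compact upper-level host set and definably bounded lower-level solutions, the failure described in [9] has a finite hierarchy. Each level of restarts confines the remaining failures to a set of smaller dimension, so $n$ levels suffice. Polynomial examples with uniquely determined runs use all of them. Whether a given instance needs a restart is undecidable. For rational semialgebraic data, however, the sets that contain all infeasible restart points can be computed, and projecting onto them restores convergence.

We have not treated upper-level iterates that diverge, as in example (E3) of [9], where there is no point at which to restart. It also remains open to determine the worst-case depth under the exact least-norm rule in terms of the number of lower-level variables and the degree in $y$, when there are several such variables.
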